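# The Approximability of Cardinality Repairs for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality repair is a largest subset of a relation that satisfies given functional dependencies (FDs). Livshits and Kimelfeld showed that computing one is either tractable or NP-hard, depending on the fixed FD set. Later work studied the approximation of the number of deleted facts. We classify all FD sets by how well the size of the repair itself can be approximated, and find that the NP-hard side splits into three classes. In the first, the problem is APX-complete. In the other two, it has no constant-factor approximation unless P = NP. The second class has a polylogarithmic approximation on relations with $n$ facts. Unless NP has quasi-polynomial-time algorithms, the second class has no $(\log n)^{1-\varepsilon}$-approximation, and the third has no $2^{(\log n)^{1-\varepsilon}}$-approximation. The class of an FD set can be determined in polynomial time. Under the same assumption, every positive integer is the optimal exponent of $\log n$ for some FD set in the second class.

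**Keywords:** Cardinality Repairs; Functional Dependencies; Approximation Algorithms; Label Cover

## 1 Preliminaries

This section fixes notation and recalls the known dichotomy. Logarithms are in base 2, and QP denotes $\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.

### 1.1 Relational Signatures and Instances

FDs constrain each relation separately, so we work with one relation over a fixed finite set $\mathcal A$ of attributes. A *fact* maps $\mathcal A$ to constants, and an *instance* $I$ is a finite set of facts. For $X\subseteq\mathcal A$, we write $f[X]$ for the restriction of $f$ to $X$, and $I[X]=\{f[X]: f\in I\}$. The *agreement set* of two facts is the set of attributes on which they are equal.

### 1.2 Functional Dependencies

An instance satisfies the FD $X\to Y$ if every agreement set of two of its facts that contains $X$ also contains $Y$. It is *consistent* if it satisfies all FDs of the fixed set $\Delta$. The *closure* $X^+$ consists of the attributes $A$ such that $\Delta$ entails $X\to A$, and $X$ is *closed* if $X^+=X$. Intersections of closed sets are closed. An instance is consistent exactly when all its agreement sets are closed. Two sets are *incomparable* if neither contains the other.

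We call $\Delta=\{X_i\to P_i: 1\le i\le m\}$ *saturated* if

- $P_i=X_i^+\ne X_i$ for every $i$, and
- $X_j\subseteq X_i$ implies $P_j\subseteq X_i$ whenever $j\neq i$.

For a saturated set we write
$$Y_i=P_i\setminus X_i,\qquad D=Y_1\cup\dots\cup Y_m .$$
Saturation comes from the theory of canonical bases of implications [5, 7]. We prove the two standard properties that we need.

**Lemma 1.** *(a) Every FD set can be turned into an equivalent saturated set in polynomial time. (b) If $\Delta$ is saturated, $Z$ is closed and $P_i\not\subseteq Z$, then $X_i\cap Z$ is closed.*

*Proof.* (a) Replace each $X\to Y$ by $X\to X^+$ and discard trivial FDs. While some $i\ne j$ satisfy $X_j\subseteq X_i$ and $P_j\not\subseteq X_i$, replace $X_i$ by $X_i\cup P_j$, and discard FD $i$ if it becomes trivial. The new FD follows from the old one, and the old one follows from the new one and FD $j$. The closure of $X_i$ does not change. Each step enlarges a left-hand side, so there are at most $|\Delta||\mathcal A|$ steps.

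(b) We have $X_i\not\subseteq Z$. Hence $X_j\subseteq X_i\cap Z$ implies $j\ne i$, and then $P_j\subseteq X_i\cap Z$. ∎

From here on, $\Delta$ is saturated.

### 1.3 Repairs

A *cardinality repair* of $I$ is a consistent subinstance of maximum size. We denote this size by $\mathrm{opt}(I)$, and the maximization problem by $\mathrm{CRep}\langle\Delta\rangle$. Only $I$ is the input, and $n=|I|\ge 2$. A *$\rho$-approximation* is a deterministic polynomial-time algorithm that returns a consistent $J\subseteq I$ with $|J|\ge \mathrm{opt}(I)/\rho$.

The dichotomy is due to Livshits and Kimelfeld [11]. We use the version of Livshits, Kimelfeld and Roy [12]. Their test repeatedly discards trivial FDs and erases from all FDs the first available of the following:

1. an attribute that belongs to every left-hand side;
2. the right-hand side of an FD whose left-hand side is empty;
3. $V\cup V'$, where $V$ and $V'$ are distinct left-hand sides with equal closures and every left-hand side contains $V$ or $V'$.

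We call $\Delta$ *simplifiable* if no FD remains at the end.

**Theorem 2** ([12, Theorem 3.4]). *Simplifiability can be tested in polynomial time. If $\Delta$ is simplifiable, then a cardinality repair can be computed in polynomial time. Otherwise, minimizing $|I\setminus J|$ over the consistent $J\subseteq I$ is APX-complete.*

## 2 Main Result

The classification uses three conditions on a saturated FD set.

**Condition 1.** For all $i$ and $j$, we have $P_j\subseteq P_i$ or $Y_i\subseteq P_j$.

**Condition 2.** For every $i$, the sets $P_1\cap Y_i,\dots,P_m\cap Y_i$ form a chain under inclusion.

**Condition 3.** If $P_i$ and $P_j$ are incomparable, then $P_i\cap D=P_j\cap D$.

We call $\Delta$ *tame* if it satisfies Conditions 1 and 2, and *aligned* if it satisfies Condition 3. Simplifiable sets are aligned, and aligned sets are tame (Lemma 13).

**Example 3.** The set $\{A\to C,\ B\to C\}$ has the closures $AC$ and $BC$, and $D=\{C\}$. It is therefore aligned.

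Now add $AF\to B$, which saturates to $ACF\to ABCF$. The set is still tame. It is not aligned, because $B$ now belongs to $D$.

If we add $F\to AB$ instead, then $Y_3=ABC$ contains both $AC$ and $BC$, and Condition 2 fails.

**Theorem 4.** *Let $\Delta$ be a saturated set of $m$ FDs, and let $0<\varepsilon<1$. Exactly one of the following cases holds, and the case can be determined in time polynomial in the size of $\Delta$.*

1. *$\Delta$ is simplifiable. Then $\mathrm{CRep}\langle\Delta\rangle$ is solvable in polynomial time.*
2. *$\Delta$ is aligned and not simplifiable. Then $\mathrm{CRep}\langle\Delta\rangle$ is APX-complete.*
3. *$\Delta$ is tame and not aligned. Then $\mathrm{CRep}\langle\Delta\rangle$ has an $O((\log n)^{m-1})$-approximation. It has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, and no $(\log n)^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$.*
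4. *$\Delta$ is not tame. Then $\mathrm{CRep}\langle\Delta\rangle$ has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$, and no $2^{(\log n)^{1-\varepsilon}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

**Table 1.** Examples, shown before saturation. The sets in Case 2 are the four hard schemas of [11].

| Case | FD sets |
|---|---|
| 1 | $\{A\to B,\ B\to A\}$ |
| 2 | $\{A\to B,\ B\to C\}$; $\{A\to C,\ B\to C\}$; $\{AB\to C,\ C\to B\}$; $\{AB\to C,\ AC\to B,\ BC\to A\}$ |
| 3 | $\{A\to C,\ B\to C,\ AF\to B\}$ |
| 4 | $\{A\to B,\ C\to F\}$; $\{A\to C,\ B\to C,\ F\to AB\}$ |

We do not determine the best exponent of $\log n$ for every set in Case 3. The next theorem determines it for an infinite family, whose first member is the Case 3 example of Table 1.

**Theorem 5.** *For every integer $d\ge1$ there is a tame set $\Delta_d$ such that $\mathrm{CRep}\langle\Delta_d\rangle$ has an $O((\log n)^d)$-approximation and, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no $(\log n)^{d-\varepsilon}$-approximation for any $0<\varepsilon<1$.*

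Case 1 and the NP-hardness of the other cases are known [11, 12]. The subsequent approximation results for general FDs concern the number of deleted facts. That number can always be approximated within a factor of 2 [12], and Miao et al. [13] improved the constants in both the upper and the lower bounds. Such an approximation guarantees nothing about $|J|$ when most facts must be deleted, and it does not separate Cases 2–4.

Among maximization problems, the closest earlier work is on edge-colored clustering, whose bipartite case corresponds to $\{A\to C,\ B\to C\}$. Constant factors for that problem are due to Angel et al. [1] for graphs, and to Crane et al. [4] for hypergraphs of bounded rank.

Sections 3 and 4 give the algorithm and its analysis. Section 5 gives the reductions, and Section 6 completes the proofs.

## 3 Finding an Approximate Cardinality Repair

In this section and the next, $\Delta$ is tame and $m\ge1$. One algorithm serves both Case 2 and Case 3. It rounds a linear program with shared random thresholds, a device also used for edge-colored clustering [4]. Here the thresholds are shared along a chain of attribute sets that depends on the fractional solution.

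**The linear program.** There is a variable $y(s)\in[0,1]$ for each $X\subseteq\mathcal A$ and $s\in I[X]$. We maximize $\sum_{f\in I}y(f)$ subject to the following constraints, for all $f\in I$ and $X\subseteq X'\subseteq\mathcal A$:
$$y(f[X'])\le y(f[X]),\tag{1}$$
$$\sum_{s\in I[X^+],\ s[X]=f[X]} y(s)\le y(f[X]).\tag{2}$$
A consistent $J\subseteq I$ gives a feasible solution: set $y(s)=1$ if $s$ is a restriction of a fact of $J$, and $y(s)=0$ otherwise. So the optimum is at least $\mathrm{opt}(I)$. Fix an optimal solution $y$.

**Orders.** An order of the FDs is *admissible* if FD $i$ precedes FD $j$ whenever $P_i\subsetneq P_j$. Given such an order, number the FDs accordingly and put
$$K_j=D\cap P_j\cap P_{j+1}\cap\dots\cap P_m .$$
Then $K_1\subseteq\dots\subseteq K_m$. An index $j$ is a *breakpoint* if $j=m$ or $K_j\neq K_{j+1}$. A breakpoint $j$ is *blind* if $P_j\not\subseteq P_l$ for some $l>j$. Let $\beta$ be the maximum number of blind breakpoints in an admissible order. Since $m$ is never blind, $\beta\le m-1$.

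**Types.** Let $f$ be a fact with $y(f)\ge 1/(2n)$. Sort the FDs by nonincreasing $y(f[P_i])$, breaking ties by increasing $|P_i|$ and then in a fixed way. By (1), this order is admissible. In its numbering, let $p_i(f)$ be the largest integer power of 2 that is at most $y(f[P_i])$, and let $p_0(f)=1$. Thus
$$1=p_0(f)\ge p_1(f)\ge\dots\ge p_m(f)>y(f)/2\ge 1/(4n).$$
The *type* of $f$ consists of its order and the values $p_j(f)$ at the blind breakpoints.

Let $I'$ be the set of facts of a type with the largest total $y$-value. We number the FDs by the order of this type.

**Rounding.** Fix a power of two $\eta\le 1/(4m^2)$. For an index $i$, let $\bar i$ be the least breakpoint that is at least $i$, so that $K_i=K_{\bar i}$. Let $i^-$ be the greatest breakpoint smaller than $i$, or 0 if there is none.

For each breakpoint $j$ and each $s\in I'[K_j]$, take an independent variable $\theta(j,s)$, uniform in $[0,1]$. For $f\in I'$ define the events
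$$\mathcal T_i(f):\quad \theta(\bar i,f[K_i])\le \eta\,\frac{p_i(f)}{p_{i^-}(f)},$$
$$\mathcal E_i(f)=\mathcal T_i(f)\wedge\bigwedge_{j<i,\ j\text{ a breakpoint}}\mathcal T_j(f).$$

The event $\mathcal E_i(f)$ depends on $f\in I'$ only through $f[P_i]$. Indeed, $K_j\subseteq P_i$ for $j\le i$. Moreover, for a breakpoint $j<i$, either $P_j\subseteq P_i$, or $j$ is blind and $p_j$ is constant on $I'$. We may therefore write $\mathcal E_i(s)$ for $s\in I'[P_i]$.

A *rival* of $f$ is a pair $(i,s)$ with $s\in I'[P_i]$, $s[X_i]=f[X_i]$ and $s\ne f[P_i]$.

> **Algorithm ApproxCRep$(\Delta,I)$**
> 1. Solve the linear program and discard the facts with $y(f)<1/(2n)$.
> 2. Let $I'$ be the facts of a type with the largest total $y$-value.
> 3. Choose the values $\theta(j,s)$.
> 4. Return the set $J$ of all $f\in I'$ such that $\mathcal E_m(f)$ holds and $\mathcal E_i(s)$ fails for every rival $(i,s)$ of $f$.

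We first analyze a random choice in line 3, and then make the choice deterministic.

## 4 Tractability Side

The three conditions enter the analysis only through the following lemma.

**Lemma 6.** *The following hold for every admissible order of a tame set.*

*(a) $Y_i\subseteq K_i$ for every $i$.*

*(b) Let $1\le j<i$. If two facts agree on $X_i\cup K_j$ and not on $K_{j+1}$, then $P_j\subseteq P_i$ and the facts agree on $P_j$.*

*(c) If $\Delta$ is aligned, then no breakpoint is blind.*

*Proof.* (a) Let $l\ge i$. If $P_l\subseteq P_i$, then $P_l=P_i$ by admissibility. Otherwise Condition 1 applies. In both cases $Y_i\subseteq P_l$.

(b) Let the facts differ on $A\in K_{j+1}\subseteq P_i$. Since $A\notin X_i$, we have $A\in Y_i$. Since $A\notin K_j=P_j\cap K_{j+1}$, we have $A\notin P_j$. Condition 1 now gives $P_j\subseteq P_i$.

For every $l>j$, the attribute $A$ belongs to $P_l\cap Y_i$ and not to $P_j$. Condition 2 therefore gives $P_j\cap Y_i\subseteq P_l$. Hence $P_j\cap Y_i\subseteq K_j$, and so $P_j\subseteq X_i\cup K_j$.

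(c) Let $j<m$ be a breakpoint, and take $A\in K_{j+1}\setminus K_j$. For every $l>j$ we have $A\in (D\cap P_l)\setminus P_j$. By Condition 3, $P_j$ and $P_l$ are comparable, so $P_j\subseteq P_l$. ∎

**Lemma 7.** *For every $f\in I'$,*
$$\sum_{(i,s)\text{ a rival of }f}\Pr[\mathcal E_i(s)\mid \mathcal E_m(f)]\le \tfrac12 .$$

*Proof.* Let $(i,s)$ be a rival, with $s=g[P_i]$ for some $g\in I'$. The facts $f$ and $g$ differ on $Y_i$, and hence on $K_i$ by Lemma 6(a). Let $j\in\{0,\dots,i-1\}$ be least such that they differ on $K_{j+1}$. Then $j$ is 0 or a breakpoint, and it does not depend on the choice of $g$.

Consider the conjuncts $\mathcal T_l(g)$ of $\mathcal E_i(g)$ with $l>j$. They use distinct random variables, and none of these occurs in $\mathcal E_m(f)$. The product of their probabilities telescopes, so
$$\Pr[\mathcal E_i(s)\mid\mathcal E_m(f)]\le \eta\,\frac{p_i(g)}{p_j(g)}\le\eta\,\frac{y(s)}{p_j(g)}.\tag{3}$$

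We sum (3) over the rivals with given $i$ and $j$. If $j=0$, the denominator is 1, and (2) gives $\sum y(s)\le y(f[X_i])\le1$.

If $j>0$, then by Lemma 6(b), $g$ agrees with $f$ on $X_i\cup P_j$, a set whose closure is $P_i$. Thus $p_j(g)=p_j(f)$, and (2) and (1) give
$$\sum y(s)\le y(f[X_i\cup P_j])\le y(f[P_j])\le 2p_j(f).$$

Each pair $(i,j)$ therefore contributes at most $2\eta$. The total is at most $2\eta m^2\le1/2$. ∎

**Lemma 8.** *If $\Delta$ is tame, then $\mathrm{CRep}\langle\Delta\rangle$ has an $O((\log n)^\beta)$-approximation. If $\Delta$ is aligned, then it has a constant-factor approximation.*

*Proof.* We begin with consistency. The event $\mathcal E_m(g)$ implies $\mathcal E_i(g)$ for every $i$, because $(\bar i)^-=i^-$ and $p_{\bar i}(g)\le p_i(g)$. If $f,g\in J$ violated FD $i$, then $(i,g[P_i])$ would be a rival of $f$ whose event holds. This contradicts $f\in J$.

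Next we bound the size. The facts discarded in line 1 have total $y$-value at most $1/2\le\mathrm{opt}(I)/2$. There are at most $m!\,(3+\log n)^\beta$ types. Hence
$$\sum_{f\in I'}y(f)\ge\frac{\mathrm{opt}(I)}{2\,m!\,(3+\log n)^\beta}.$$
For every choice of $\theta$, the size of $J$ is at least
$$\Phi=\sum_{f\in I'}\Big(\mathbf 1[\mathcal E_m(f)]-\sum_{(i,s)\text{ a rival of }f}\mathbf 1[\mathcal E_m(f)\wedge\mathcal E_i(s)]\Big).$$
By telescoping, $\Pr[\mathcal E_m(f)]\ge\eta^mp_m(f)\ge\eta^my(f)/2$. With Lemma 7 we obtain
$$\mathbb E[\Phi]\ge\frac{\eta^m}{4}\sum_{f\in I'}y(f)\ge\frac{\eta^m\,\mathrm{opt}(I)}{8\,m!\,(3+\log n)^\beta}.$$

Finally, we apply the method of conditional expectations. All thresholds are powers of two in $[\eta/(4n),1]$, so for each variable it only matters which of $O(\log n)$ intervals contains it. The sum $\Phi$ has polynomially many terms, each given by a conjunction of upper bounds on independent variables. Its conditional expectations can thus be computed exactly in polynomial time. Fixing the intervals one at a time, without decreasing the conditional expectation, yields a choice with $\Phi\ge\mathbb E[\Phi]$.

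If $\Delta$ is aligned, then $\beta=0$ by Lemma 6(c). ∎

## 5 Hardness Side

We reduce from Label Cover. A *game* $G$ consists of a simple bipartite graph $(V,U,E)$, an alphabet $\mathbb Z_q$, and an explicitly listed map $\pi_e:\mathbb Z_q\to\mathbb Z_q$ for each edge $e$. A labeling $\sigma:V\cup U\to\mathbb Z_q$ *satisfies* $e=(v,u)$ if $\pi_e(\sigma(v))=\sigma(u)$. The value $\mathrm{val}(G)$ is the largest fraction of edges satisfied by a labeling.

We can enlarge $q$ without changing the value, by letting every $\pi_e$ treat the new labels as it treats 0. The next statement is the PCP theorem [2, 3] combined with parallel repetition [15] of the clause–variable game.

**Theorem 9.** *Given a 3CNF formula of size $N\ge2$ and an integer $t\ge1$, one can construct in time $N^{O(t)}$ a game whose value is 1 if the formula is satisfiable, and at most $2^{-t}$ otherwise.*

We first derive two gap problems that do not mention FDs. We then encode one of them in every FD set that is not aligned.

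### 5.1 Hard Problems

A *record* of a game is a triple $(c,e,\lambda)$, where $c=(c_1,c_2)\in\mathbb Z_q^2$ is a *color*, $e\in E$ and $\lambda\in\mathbb Z_q$. A set $J$ of records defines a list of labels for each color and each vertex $v\in V$ or $u\in U$:
$$L_c(v)=\{\lambda:(c,e,\lambda)\in J,\ v\in e\},\qquad L_c(u)=\{\pi_e(\lambda):(c,e,\lambda)\in J,\ u\in e\}.$$
We call $J$

- *thin* if $\sum_c|L_c(w)|\le q^2$ for every vertex $w$, that is, if the lists of $w$ have average size at most 1;
- *strict* if it has at most one record for each pair $(c,e)$;
- *separated* if it has at most one record for each triple $(c,e,\pi_e(\lambda))$.

A labeling $\sigma$ that satisfies all edges defines the *planted set*
$$J_\sigma=\{(c,e,\sigma(v)): c\in\mathbb Z_q^2,\ e=(v,u)\in E\},$$
which has $q^2|E|$ records.

**Lemma 10.** *If $\mathrm{val}(G)\le\delta$, then every thin and strict set has at most $3\delta^{1/3}q^2|E|$ records.*

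*Proof.* Let $k=\delta^{-1/3}$. By Markov's inequality, at most a $2/k$ fraction of the pairs $(c,e)$ have an endpoint whose list is longer than $k$.

Fix $c$, and label each vertex with a uniformly random member of its list, or arbitrarily if the list is empty. An edge that carries a record of color $c$ and has two lists of size at most $k$ is satisfied with probability at least $k^{-2}$. Such edges therefore form at most a $\delta k^2$ fraction of $E$.

By strictness, $|J|\le(2/k+\delta k^2)q^2|E|=3\delta^{1/3}q^2|E|$. ∎

A separated set may place many records on one pair $(c,e)$, so long lists can pay off. We counter this with several scales, such that each list length is useful at only one scale. Geometrically separated scales also underlie the lower bounds for Unique Coverage [6, 8]. The second-moment estimate below is the one in the leftover hash lemma [9].

Let $M\ge2$ and $q\ge M^{2M}$ be powers of two, and let $k_j=M^{2j}$ for $1\le j\le M$. Identify $\mathbb Z_q$, as a set, with the field $\mathbb F_q$. For $\alpha,\gamma\in\mathbb F_q$, let $h_{\alpha,j}(\gamma)\in\{0,\dots,k_j-1\}$ be the number formed by the first $\log k_j$ coordinates of $\alpha\gamma$ in a fixed basis over $\mathbb F_2$. If $\gamma\ne\gamma'$ and $\alpha$ is uniform, then $\alpha(\gamma-\gamma')$ is uniform. Hence
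$$\Pr_\alpha[h_{\alpha,j}(\gamma)=h_{\alpha,j}(\gamma')]=1/k_j.\tag{4}$$

The game $G^M$ has the sides $V$ and $U\times\mathbb F_q\times\{1,\dots,M\}$. For each $e=(v,u)\in E$, each $\alpha$ and each $j$, it has an edge $(e,\alpha,j)$ that joins $v$ to $(u,\alpha,j)$ and carries the map $h_{\alpha,j}\circ\pi_e$.

If $\sigma$ satisfies all edges of $G$, then giving $(u,\alpha,j)$ the label $h_{\alpha,j}(\sigma(u))$ satisfies all edges of $G^M$. The resulting planted set has $Mq^3|E|$ records.

**Lemma 11.** *If $\mathrm{val}(G)\le\delta=M^{-8M}$, then every thin and separated set $J$ of records of $G^M$ has at most $4q^3|E|$ records.*

*Proof.* Choose $c$, $e=(v,u)\in E$ and $\alpha$ uniformly and independently. Let $R_j$ be the number of records of $J$ with color $c$ and edge $(e,\alpha,j)$. We must show that $\sum_j\mathbb E[R_j]\le4$.

Let $s=|L_c(v)|$. Then $R_j\le s$, and thinness gives $\mathbb E[s]\le1$. Since $J$ is separated, $R_j\le k_j$. We split each $\mathbb E[R_j]$ according to $s$.

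*Long lists: $s>Mk_j$.* Here $R_j\le s/M$. The contribution over all $j$ is at most $\mathbb E[s]\le1$.

*Intermediate lists: $k_j/M<s\le Mk_j$.* These ranges are disjoint for different $j$. The contribution over all $j$ is again at most $\mathbb E[s]\le1$.

*Short lists: $s\le k_j/M$.* Fix $j$ and write $k=k_j$. It suffices to bound this contribution by $2/M$. For given $c$ and $u$, define
$$\mu(\gamma)=\Pr\big[s\le k/M\text{ and }\gamma\in\pi_e(L_c(v))\ \big|\ c,u\big].$$
Let $\mu^*=\max_\gamma\mu(\gamma)$ and $\|\mu\|=\sum_\gamma\mu(\gamma)$. Note that $\|\mu\|\le k/M$.

For fixed $c$, label each $u\in U$ with a maximizer of its function $\mu$, and each $v\in V$ with a random member of $L_c(v)$, if there is one. The expected fraction of satisfied edges of $G$ is at least $\mathbb E[\mu^*\mid c]/k$. Consequently,
$$\mathbb E[\mu^*]\le\delta k.\tag{5}$$

For $0\le z<k$, let $\nu_\alpha(z)$ be the sum of $\mu(\gamma)$ over the $\gamma$ with $h_{\alpha,j}(\gamma)=z$. Write $L=L_c(u,\alpha,j)$. Since $J$ is separated, $R_j$ is at most the number of $\gamma\in\pi_e(L_c(v))$ with $h_{\alpha,j}(\gamma)\in L$. Therefore
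$$\mathbb E\big[R_j\,\mathbf 1[s\le k/M]\ \big|\ c,u,\alpha\big]\le\sum_{z\in L}\nu_\alpha(z)\le\frac{|L|}{M}+\sum_{z=0}^{k-1}\Big|\nu_\alpha(z)-\frac{\|\mu\|}{k}\Big|.\tag{6}$$

By thinness, $\mathbb E[|L|/M]\le1/M$. For the last sum, (4) gives
$$\mathbb E_\alpha\sum_z\Big(\nu_\alpha(z)-\frac{\|\mu\|}{k}\Big)^2=\mathbb E_\alpha\sum_z\nu_\alpha(z)^2-\frac{\|\mu\|^2}{k}\le\sum_\gamma\mu(\gamma)^2\le k\mu^*.$$
By the Cauchy–Schwarz inequality and (5), the last sum in (6) has expectation at most
$$\sqrt{k\cdot k\,\mathbb E[\mu^*]}\le\sqrt{\delta k^3}\le M^{-M}\le 1/M.$$
Short lists thus contribute at most $2/M$ for each $j$. The three ranges together contribute at most 4. ∎

### 5.2 Reductions to FD Sets

We now map records to facts. As in the fact-wise reductions of [10, 11], each cell holds a tuple of values taken from the source object. Unlike a fact-wise reduction, our map is required to produce a consistent instance only on planted sets.

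**Lemma 12.** *Suppose that $\Delta$ is not aligned. For every game there is an injective map $\Pi$ from records to facts, computable in polynomial time, with the following properties.*

1. *The image of every planted set is consistent.*
2. *If $\Pi(J)$ is consistent, then $J$ is thin and separated.*
3. *If $\Pi(J)$ is consistent and $\Delta$ is not tame, then $J$ is also strict.*

*Proof.* We select FDs and call them 1, 2 and 3, according to three cases.

- **Case I: Condition 1 fails.** Choose FDs with $P_1\not\subseteq P_2$ and $Y_2\not\subseteq P_1$. Let FD 3 be another name for FD 2.
- **Case II: Condition 1 holds and Condition 2 fails.** Choose FDs such that $P_1\cap Y_3$ and $P_2\cap Y_3$ are incomparable.
- **Case III: $\Delta$ is tame.** As Condition 3 fails, we can choose incomparable $P_1$ and $P_2$, and an FD 3 such that $Y_3$ meets $P_2\setminus P_1$.

In every case, $P_1$ and $P_2$ are incomparable, and there is an attribute
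$$A^*\in (Y_3\cap P_2)\setminus P_1 .$$

A record $(c,e,\lambda)$ with $e=(v,u)$ has six *features*:
$$u,\quad v,\quad c_1,\quad c_2,\quad a=(u,\ c_2,\ \pi_e(\lambda)+c_1),\quad b=(v,\ c_1,\ \lambda+c_2),$$
where addition is in $\mathbb Z_q$. Each feature $\varphi$ is hidden from a set $H(\varphi)$ of attributes:

| Case | $H(u)$ | $H(v)$ | $H(c_1)$ | $H(c_2)$ | $H(a)$ | $H(b)$ |
|---|---|---|---|---|---|---|
| I | $P_2$ | $P_1$ | $X_1$ | $P_1\cap P_2$ | $P_2$ | $P_1\cup X_3$ |
| II | $P_2$ | $P_1$ | $X_1$ | $X_2$ | $P_2\cup X_3$ | $P_1\cup X_3$ |
| III | $P_2$ | $P_1$ | $X_1$ | $X_2$ | $P_2$ | $P_1\cup X_3$ |

For a record $r$, the value of $\Pi(r)$ on an attribute $A$ is the tuple of all features $\varphi$ of $r$ with $A\notin H(\varphi)$. Thus the agreement set of $\Pi(r)$ and $\Pi(r')$ is the intersection of the sets $H(\varphi)$ over the features on which $r$ and $r'$ differ.

**Injectivity.** The features $u,v,c_1,c_2,b$ determine the record, and none of them is hidden from all attributes. In particular, $A^*\notin H(b)$.

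**Planted sets are mapped to consistent instances.** In $J_\sigma$ we have $a=(u,c_2,\sigma(u)+c_1)$ and $b=(v,c_1,\sigma(v)+c_2)$. So two planted records differ on $a$ exactly when they differ on $(u,c)$, and they differ on $b$ exactly when they differ on $(v,c)$. Their agreement set is therefore an intersection of some of the following four sets:
$$H(u)\cap H(a)=P_2,\qquad H(v)\cap H(b)=P_1,$$
$$H(c_1)\cap H(a)\cap H(b)=X_1\cap H(a),$$
$$H(c_2)\cap H(a)\cap H(b)=H(c_2)\cap H(b).$$
It suffices to show that all four are closed. The first two are closures. In Cases I and III, the third is $X_1\cap P_2$, which is closed by Lemma 1(b). In Case I, the fourth is $P_1\cap P_2$.

In Cases II and III, the fourth set is $Z=X_2\cap(P_1\cup X_3)$, and Condition 1 holds. Since $P_1\not\subseteq P_2$, we have $Y_2\subseteq P_1$. Hence $A^*\in X_2\setminus Z$. Now let $X_l\subseteq Z$. Then $l\ne2$, so saturation gives $P_l\subseteq X_2$. It follows that $P_1\not\subseteq P_l$, and Condition 1 gives $Y_l\subseteq P_1$. Thus $Y_l\subseteq X_2\cap P_1\subseteq Z$, and $Z$ is closed.

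The remaining set is $X_1\cap(P_2\cup X_3)$ in Case II. That case is symmetric in FDs 1 and 2, so the same argument applies.

For the rest of the proof, assume that $\Pi(J)$ is consistent.

**$J$ is thin.** Suppose that two records agree on $a$ and differ on $c_1$. They agree on $u$ and $c_2$, and both $H(v)$ and $H(b)$ contain $X_1$. Their agreement set is then $X_1$, which is not closed. So within $J$, the feature $a$ determines $c_1$. For $u\in U$, the map $(c,\gamma)\mapsto(c_2,\gamma+c_1)$ is therefore injective on the pairs with $\gamma\in L_c(u)$. This gives $\sum_c|L_c(u)|\le q^2$.

In Cases II and III, two records that agree on $b$ and differ on $c_2$ likewise have the agreement set $X_2$. The same counting gives the bound for $v\in V$.

In Case I, consider two records with the same $v$ and $c$ and different labels. They differ on $b$, and possibly on $u$ and $a$. Their agreement set contains $X_2=X_3$ and misses $A^*\in Y_2$, so it is not closed. Hence $|L_c(v)|\le1$ for every $c$.

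**$J$ is separated, and it is strict in Cases I and II.** Two distinct records with the same $c$ and $e$ differ on $b$. They differ on $a$ only if their values $\pi_e(\lambda)$ differ, and they agree on the other features.

If their values $\pi_e(\lambda)$ are equal, their agreement set is $H(b)$. This set contains $X_3$ and misses $A^*\in Y_3$, so FD 3 is violated. In Cases I and II we also have $X_3\subseteq H(a)$, so FD 3 is violated even when the values differ. ∎

## 6 Proof of Main Result

Two more lemmas are needed. The first shows that the classes are nested.

**Lemma 13.** *Every simplifiable set is aligned, and every aligned set is tame.*

*Proof.* For the first claim, we show that $\Delta$ is not simplifiable if it has incomparable closures $P_1$ and $P_2$. By Lemma 1(b), the sets $W_1=X_1\cap P_2$ and $W_2=X_2\cap P_1$ are closed.

Let $Z$ be the set of attributes erased so far by the test of Section 1.3. We prove by induction that $Z\subseteq X_1\cap X_2$. A set $X\supseteq Z$ is closed under $\Delta$ exactly when $X\setminus Z$ is closed under the current FDs. As $X_1$ and $X_2$ are not closed, each contains the left-hand side of a current nontrivial FD. Consider the next step.

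- Rule 1 erases an attribute of both of these left-hand sides, and hence of $X_1\cap X_2$.
- Rule 2 erases attributes of $Z^+$, and $Z^+\subseteq W_1\cap W_2$.
- Under rule 3, each of $X_1$ and $X_2$ contains $V$ or $V'$. The closed sets $P_1$ and $P_2$ then contain both. So each of $W_1$ and $W_2$ contains one of $V$ and $V'$ and, being closed, contains both.

The invariant is preserved, and so a nontrivial FD always remains.

For the second claim, let $\Delta$ be aligned. The sets $P_j\cap D$ form a chain, which gives Condition 2. If $P_j\not\subseteq P_i$, then either $P_i\subseteq P_j$ or $P_i\cap D=P_j\cap D$. In both cases $Y_i\subseteq P_j$, which gives Condition 1. ∎

**Lemma 14.** *If $\Delta$ is not simplifiable, then $\mathrm{CRep}\langle\Delta\rangle$ is APX-hard.*

*Proof.* We reduce from the minimization problem of Theorem 2. Its optimum $\tau(I)=|I|-\mathrm{opt}(I)$ is the vertex cover number of the graph of conflicting pairs of facts. By the Nemhauser–Trotter theorem [14], we can compute in polynomial time disjoint $I_0,I_1\subseteq I$ such that

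- adding $I_1$ to any vertex cover of the graph induced by $I_0$ gives a vertex cover of the whole graph;
- $\tau(I)=|I_1|+\tau(I_0)$;
- $\tau(I_0)\ge|I_0|/2$, and hence $\mathrm{opt}(I_0)\le\tau(I_0)$.

Let $J\subseteq I_0$ be consistent with $|J|\ge\mathrm{opt}(I_0)/\rho$. Then
$$|I_0\setminus J|\le\tau(I_0)+(1-1/\rho)\,\mathrm{opt}(I_0)\le(2-1/\rho)\,\tau(I_0)\le\rho\,\tau(I_0).$$
Deleting $I_1\cup(I_0\setminus J)$ makes $I$ consistent and removes at most $\rho\,\tau(I)$ facts. The reduction thus preserves approximation ratios. ∎

**Proof of Theorem 4.** By Lemma 13, exactly one case applies. Conditions 1–3 can be checked directly in polynomial time, and so can simplifiability by Theorem 2. Case 1 is part of Theorem 2. Case 2 follows from Lemmas 8 and 14. The upper bound in Case 3 follows from Lemma 8 and $\beta\le m-1$.

For the lower bounds, let $\psi$ be a 3CNF formula of size $N$.

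*Case 3.* Let $M\ge2$ be a power of two. Construct $G$ by Theorem 9 with $t=8M\log M$, and enlarge its alphabet size to the least power of two that is at least both $q$ and $M^{2M}$. Let $I$ be the image under $\Pi$ of all records of $G^M$. The construction takes time $N^{O(M\log M)}$. By Lemmas 11 and 12,
$$\psi\text{ satisfiable}\ \Rightarrow\ \mathrm{opt}(I)\ge Mq^3|E|,\qquad \psi\text{ unsatisfiable}\ \Rightarrow\ \mathrm{opt}(I)\le4q^3|E|.\tag{7}$$
Any approximation with ratio below $M/4$ therefore decides satisfiability. Taking $M$ constant excludes every constant ratio unless $\mathrm P=\mathrm{NP}$.

Now let $M$ be the least power of two that exceeds $(\log N)^{1/\varepsilon}$. The construction takes quasi-polynomial time, and $\log n=O(M^{1+\varepsilon}\log M)$. Hence
$$(\log n)^{1-\varepsilon}=O(M^{1-\varepsilon^2}\log M)=o(M).\tag{8}$$
So a $(\log n)^{1-\varepsilon}$-approximation implies $\mathrm{NP}\subseteq\mathrm{QP}$.

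*Case 4.* Construct $G$ by Theorem 9 with parameter $t$, and let $I$ be the image under $\Pi$ of all records of $G$. By Lemmas 10 and 12, $\mathrm{opt}(I)\ge q^2|E|$ if $\psi$ is satisfiable, and $\mathrm{opt}(I)\le3\cdot2^{-t/3}q^2|E|$ otherwise. Any ratio below $2^{t/3}/3$ therefore decides satisfiability. Taking $t$ constant excludes every constant ratio unless $\mathrm P=\mathrm{NP}$.

For $t=\lceil(\log N)^{1/\varepsilon}\rceil$, the construction takes quasi-polynomial time and $\log n=O(t^{1+\varepsilon})$. Then $(\log n)^{1-\varepsilon}=o(t)$, so a $2^{(\log n)^{1-\varepsilon}}$-approximation implies $\mathrm{NP}\subseteq\mathrm{QP}$. ∎

**Proof of Theorem 5.** Take attributes $A_l,B_l,C_l,F_l$ for $1\le l\le d$, and let $Z_l$ be the set of attributes with index smaller than $l$. For each $l$, the set $\Delta_d$ has the three FDs
$$Z_lA_l\to Z_lA_lC_l,\qquad Z_lB_l\to Z_lB_lC_l,\qquad Z_lA_lC_lF_l\to Z_{l+1}.$$
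This set is saturated. Every $Y_i$ is a singleton, so Condition 2 holds. The only incomparable closures are the $d$ pairs $Z_lA_lC_l$ and $Z_lB_lC_l$. Both FDs of such a pair have $Y_i=\{C_l\}$, so Condition 1 holds.

In an admissible order, a blind breakpoint is the earlier member of an incomparable pair. Hence $\beta\le d$, and Lemma 8 gives the upper bound.

For the lower bound, let $I$ be an instance for $\Delta_1$, and view the Cartesian power $I^d$ as an instance for $\Delta_d$. Two distinct facts of $I^d$ conflict exactly when their components conflict under $\Delta_1$ at the first coordinate where they differ.

It follows that $J^d$ is consistent whenever $J$ is. Conversely, the first components of a consistent subset of $I^d$ form a consistent subset of $I$, and the extensions of each first component form a consistent subset of $I^{d-1}$. By induction,
$$\mathrm{opt}(I^d)=\mathrm{opt}(I)^d.$$

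The set $\Delta_1$ is tame and not aligned by Example 3. Apply the construction of Case 3 to it, with $\varepsilon/d$ in place of $\varepsilon$. By (7), the instances $I^d$ have a gap of $(M/4)^d$. By (8), $(\log|I^d|)^{d-\varepsilon}=o(M^d)$. A $(\log n)^{d-\varepsilon}$-approximation for $\Delta_d$ therefore implies $\mathrm{NP}\subseteq\mathrm{QP}$. ∎
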